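# Estimating the Minimum of a Smooth Loss

Claude

*Autonomous unpublished manuscript*

Fix a nonnegative convex loss $\phi$ whose derivative is $\gamma$-Lipschitz. We observe $n\ge2$ i.i.d. examples $(x_i,y_i)$ with $|x_i|\le1$ and $y_i=\pm1$, and write $z=yx$. Denote expectation over a fresh $z$ by $\mathrm P$, and set $\ell(w)=\mathrm P[\phi(w^\top z)]$. Let $w_*$ minimize $\ell$ over $\Omega=\{w\in\mathbb R^d:|w|\le R\}$, where $1\le R\le\sqrt n$. We want to estimate the number $\ell_*=\ell(w_*)$.

This number determines the step size of stochastic gradient descent (SGD) in Srebro et al. (2010), who obtain excess loss of order
$$\frac{\gamma R^2}{n}+\sqrt{\ell_*\frac{\gamma R^2}{n}}.$$
Jin (2013) replaces $\ell_*$ by a surrogate built from the losses that SGD incurred in the previous epoch. Such a surrogate inherits the excess loss of the learner, which is of order $R/\sqrt n$ in the worst case.

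This leaves two questions. Can $\ell_*$ be estimated more accurately than it can be attained? If so, which property of $\phi$ limits the accuracy? We show that the accuracy is governed by the *fourth* differences of $\phi$ at the scale
$$h=(R^2/n)^{1/4}.$$

To be precise, fix $B>0$. Let $\mathcal P_B$ consist of all distributions, in all dimensions, for which some minimizer satisfies $|w_*^\top z|\le B$ almost surely. Nothing is assumed about the covariance or about how labels are generated. Put $t=\lceil\log_2n\rceil$ and
$$\mathcal E=\inf_{\widehat\ell}\sup_{\mathcal P_B}\mathrm E|\widehat\ell-\ell_*|,\qquad \omega_B=\max\{|\Delta_s^4\phi(u)|:0\le s\le h,\ |u|+2s\le B\},$$
where $\Delta_s^4\phi(u)=\phi(u-2s)-4\phi(u-s)+6\phi(u)-4\phi(u+s)+\phi(u+2s)$. The positive constants $K,c$ may change from line to line. They depend only on $\phi$, $B$ and the number $B'$ below, and never on $n$, $R$ or $d$.

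**Theorem 1.** *If $\phi$ is strongly convex on $[-B,B]$, there is a one-pass estimator $\widehat\ell\in[0,\phi(0)]$ such that, for every distribution in $\mathcal P_B$, with probability at least $1-1/n$,*
$$|\widehat\ell-\ell_*|\le Kt^9\Big(\omega_B+\frac{R^2}n\Big)+\frac{Kt^{5/2}}{\sqrt n}.\tag{1}$$
*If $\phi$ is strongly convex near $0$ and $\phi'(0)\ne0$, then for every $0<B'<B$,*
$$\mathcal E\ge\frac c{t^{12}}\Big(\omega_{B'}+\frac{R^2}n\Big)+\frac c{\sqrt n}.\tag{2}$$

Both bounds hold for each individual loss. They match up to logarithms, which we have not optimized, and the arbitrarily small gap between $B'$ and $B$. Ignoring logarithms, they give the following.

- For the logistic and squared losses, $\omega_B\le Kh^4$. Estimating $\ell_*$ within $\varepsilon$ therefore takes $R^2/\varepsilon+1/\varepsilon^2$ examples, whereas learning takes $R^2/\varepsilon^2$.
- If $\phi(u)=(1-u)^2+|u|^s$ on $[-B,B]$ with $2<s<4$, the rate is $(R^2/n)^{s/4}+n^{-1/2}$. Derivatives beyond the fourth bring no further gain.
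- For the squared hinge loss and $B>1$, $\omega_B$ has order $h^2=R/\sqrt n$, so estimation is as hard as learning.

At the end we check that learning still has rate $R/\sqrt n$ on $\mathcal P_B$, and that (1) fails without a condition on the margins of $w_*$.

The closest earlier work is Kong and Valiant (2018), who estimate the best squared loss from fewer than $d$ examples under structural assumptions on the features. Their results for the logistic model, like those of Chen et al. (2024), need a correctly specified model and Gaussian or similar features. Another line of work estimates $s$-smooth functionals at rate $n^{-1/2}+(\mathfrak d/n)^{s/2}$, where $\mathfrak d$ is an effective dimension (Chang and Kuchibhotla, 2026, and references therein). In our problem $\mathfrak d$ can be $R^2/\varepsilon$. Even a formal substitution therefore gives only $(R^2/n)^{s/(s+2)}$, which has exponent $2/3$ at $s=4$, where (1) has exponent $1$.

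Several ingredients are borrowed. Expansion around a pilot estimate is classical (Kerkyacharian and Picard, 1996; Robins et al., 2008). We also use the linear recursion for averaged SGD (Bach and Moulines, 2013) and a version of pointwise adaptation (Lepski et al., 1997). The lower bound uses moment matching (Lepski et al., 1999), and its $R^2/n$ term adapts the argument for support size (Wu and Yang, 2019). The main new step is a nonlinear predictor whose error has truncated fourth moment of order $R^2/n$, for every design.

We first prove (1). Since the output can be clipped to $[0,\phi(0)]$, we may assume that $n$ exceeds a large constant. Let $\mu$ be the strong convexity constant, and put $\bar\omega=\omega_B+h^4$. Second differences of $\phi$ with step $s$ lie in $[0,\gamma s^2]$, so $\bar\omega\le Kh^2$. We begin by replacing $\phi$ with a smoother loss, using the following result.

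**Theorem 2** (Johnen; DeVore and Lorentz, 1993, Chapter 6, Theorem 2.4). *With uniform norms on $[-B,B]$, the infimum of $\|\phi-\psi\|_\infty+h^4\|\psi^{(4)}\|_\infty$ over functions $\psi$ with Lipschitz third derivative is at most $K\omega_B$.*

We claim that there are a function $\psi$, a constant $\kappa\ge2$ and a number $M=K\bar\omega/h^4\ge1$ with
$$\begin{aligned}&1/\kappa\le\psi''\le\kappa,\quad|\psi'''|\le\sqrt M,\quad|\psi^{(4)}|\le M&&\text{on }\mathbb R,\\&|\psi-\phi|\le K\bar\omega,\quad|\psi'-\phi'|\le K\sqrt{\bar\omega}&&\text{on }[-B,B].\end{aligned}\tag{3}$$
For $0<r\le B$, Taylor's formula on $[-B,B]$ gives
$$\|g'\|_\infty\le2\|g\|_\infty/r+r\|g''\|_\infty/2.\tag{4}$$
With $r=c\sqrt{\bar\omega}$, this shows that the last bound in (3) follows from the others. Let $c_0$ be a small constant. If $\bar\omega>c_0h^2$, extend $\phi$ quadratically outside $[-B,B]$ and convolve it with a smooth even density of width $h$. The error is at most $Kh^2$, and the third and fourth derivatives are at most $K/h$ and $K/h^2$, as required.

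If $\bar\omega\le c_0h^2$, then $h^2\le c_0$. Take $\psi$ from Theorem 2, within $h^4$ of the infimum, and put $N=\|\psi''\|_\infty$. By (4) with $r=Bh^2/\sqrt{\bar\omega}$, we have $|\psi'''|\le K(N+1)\sqrt{\bar\omega}/h^2$. Comparing the second differences of $\phi$ and $\psi$ at step $h$ now shows that $\psi''$ is everywhere within $K(N+1)\sqrt{c_0}$ of $[\mu,\gamma]$. For small $c_0$ this forces $\mu/2\le\psi''\le2\gamma$. Beyond each endpoint, let $\psi'''$ go linearly to zero over a length $ch^2/\sqrt{\bar\omega}$ and then stay zero. This changes $\psi''$ by at most $\mu/4$, and (3) follows.

Let $\ell_\psi(w)=\mathrm P[\psi(w^\top z)]$. Optimality gives $\mathrm P[\phi'(w_*^\top z)(w-w_*)^\top z]\ge0$ for $w\in\Omega$. Writing $x^2=\mathrm P[((w-w_*)^\top z)^2]$, we obtain $\ell_\psi(w)-\ell_\psi(w_*)\ge x^2/(2\kappa)-K\sqrt{\bar\omega}\,|x|\ge-K\bar\omega$. Hence
$$|\ell_\psi(w_*)-\ell_*|\le K\bar\omega,\qquad\big|\min_\Omega\ell_\psi-\ell_*\big|\le K\bar\omega.\tag{5}$$

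Next we replace the constraint by a penalty. Set
$$m=\lfloor n/(2t^5)\rfloor,\qquad\epsilon=t^3MR^2/m,\qquad\lambda_0=t^4M/m.$$
Then $\lambda_0R^2=t\epsilon\le Kt^9\bar\omega$, so (1) is trivial unless $t\epsilon\le1$, which we assume. Fix $\lambda\in[\lambda_0,K]$. Let $w_\lambda$ minimize $F(w)=\ell_\psi(w)+\lambda|w|^2/2$ over $\mathbb R^d$, and put
$$F_\lambda=F(w_\lambda),\qquad D=F(w_*)-F_\lambda.$$
We use the norm $\|w\|^2=\mathrm P[(w^\top z)^2]+\lambda|w|^2$ and its dual $\|\cdot\|_*$. They satisfy $\|w-w_\lambda\|^2\le2\kappa(F(w)-F_\lambda)$, and $\|\mathrm P[gz]\|_*^2\le\mathrm P[g^2]$ for every function $g(z)$.

We will run SGD only on quadratic problems. A *model* is a pair of known bounded functions $a(z),b(z)$ with $1/\kappa\le a\le\kappa$. Its objective is
$$Q(w)=\mathrm P\big[\tfrac12a\,(w^\top z)^2+b\,w^\top z\big]+\tfrac\lambda2|w|^2.$$
Let $v$ be its minimizer and $H$ its Hessian, so that $w^\top Hw$ is within a factor $\kappa$ of $\|w\|^2$. Put
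$$\tau=\mathrm P\big[(a\,v^\top z+b-\psi'(w_*^\top z))^2\big].$$
A *run of radius* $r\le1$ takes $m$ fresh examples and the step size $\eta=r^2/t^2$. Starting from $w_1=0$, it computes
$$g_i=a(z_i)w_i^\top z_i+b(z_i),\qquad w_{i+1}=w_i-\eta(g_iz_i+\lambda w_i),\qquad\xi=\frac1m\sum_{i=1}^mw_i.$$

We split the error of a run into a part that is small at each point and a part that is small on average. Let $L=\max_{|u|\le B}|\psi'(u)|$, and let $\bar g_i$ be $g_i$ clipped to $[-L-\kappa,L+\kappa]$. Let $N_i$ and $N_i'$ be $\bar g_iz_i$ and $(g_i-\bar g_i)z_i$ minus their conditional means given the past. With $T=I-\eta H$, we have $w_i=v+\zeta_i+\delta_i$, where
$$\zeta_i=-\eta\sum_{j<i}T^{i-1-j}N_j,\qquad\delta_i=-T^{i-1}v-\eta\sum_{j<i}T^{i-1-j}N_j'.$$
Since $0\prec\eta H\preceq I$, summing a geometric series in each eigendirection gives
$$\eta\sum_{k\ge0}T^kHT^k\preceq I.\tag{6}$$
To control $\zeta_i$, we use a martingale inequality.

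**Theorem 3** (Freedman, 1975). *Suppose that martingale differences are bounded by $C$ in absolute value and that their conditional variances sum to at most $\nu$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\nu+2Cx/3))$.*

For fixed $|x|\le1$, the increments of $x^\top\zeta_i$ are at most $K\eta$. By (6), their conditional variances sum to at most $K\eta$. Thus $|x^\top\zeta_i|>r/2$ has probability at most $2e^{-ct^2}$. As $|\zeta_i|\le n$, it follows that $\mathrm E(|x^\top\zeta_i|-r/2)_+^2\le n^{-2}$.

For $\delta_i$, the bound $|\psi'(w_*^\top z_i)|\le L$ gives
$$|g_i-\bar g_i|\le|a(z_i)v^\top z_i+b(z_i)-\psi'(w_*^\top z_i)|+\kappa(|\zeta_i^\top z_i|-1)_++\kappa|\delta_i^\top z_i|.$$
The example $z_i$ is independent of $\zeta_i$ and $\delta_i$. Orthogonality of martingale differences and (6) therefore yield
$$\sum_i\mathrm E\|\delta_i\|^2\le\frac{K|v|^2}\eta+K\eta\sum_i\big(\tau+n^{-2}+\mathrm E\|\delta_i\|^2\big).$$
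Since $\eta\le t^{-2}$, the last term can be absorbed on the left.

Let $\zeta,\delta$ be the averages of $\zeta_i,\delta_i$, so that $\xi=v+\zeta+\delta$. Define $X(z)=|\delta^\top z|+(|\zeta^\top z|-r/2)_+$. Then $|(\xi-v)^\top z|\le X+r/2$, and by convexity
$$\mathrm E\|\delta\|^2+\mathrm E\,\mathrm P[X^2]\le K\Big(\frac{t^2|v|^2}{r^2m}+\frac\tau{t^2}+\frac1{n^2}\Big).\tag{7}$$
From (6) and the identity $\zeta=-\frac1m\sum_jH^{-1}(I-T^{m-j})N_j$, we also have, for every fixed vector $x$,
$$\mathrm E\|\zeta\|^2\le K,\qquad\mathrm E(x^\top\zeta)^2\le K\|x\|_*^2/m.\tag{8}$$

We now combine runs with different step sizes into a *pilot* $f(z)$ for $v^\top z$. Let $\sigma=M^{-1/2}$. For $j=0,\dots,t$, make a run $\xi_j$ of radius $r_j=2^{-j}\sigma$, with associated function $X_j$. Put $I_j=[\xi_j^\top z-r_j,\ \xi_j^\top z+r_j]$. To compute $f(z)$, start at $\xi_t^\top z$ and project successively onto $I_{t-1},\dots,I_0$. We measure the error $e=v^\top z-f(z)$ by
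$$\rho(e)=\min\{Me^4,e^2\}.$$

If every $I_j$ contains $v^\top z$, then $|e|\le r_t$. Otherwise let $j$ be the smallest index for which it does not, so that $X_j>r_j/2$. If $j=0$, then $|e|\le X_0+3r_0/2\le4X_0$. If $j\ge1$, the error is at most $4r_j$ after the projection onto $I_{j-1}$, and the remaining projections cannot increase it. In every case,
$$\rho(e)\le Mr_t^4+K\sum_jMr_j^2X_j^2.$$
The factor $r_j^2$ cancels the denominator in (7), and this is the source of the exponent four. Since $Mr_j^2=4^{-j}$, we get
$$\mathrm E\,\mathrm P[\rho(e)]\le K\Gamma,\qquad\Gamma:=\frac{t^3M|v|^2}m+\frac\tau{t^2}+\frac1{n^2}.\tag{9}$$
For a run of radius $\sigma$, the right side of (7) is also at most $K\Gamma$.

Next we use pilots to build a model whose minimizer nearly minimizes $F$, although that minimizer remains unknown to us. Let $\alpha=\kappa^{-2}$, and start from $(a_0,b_0)=(1,0)$, for which $v_0=0$. In epoch $k$, compute a pilot $f$ for the current model and set
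$$(a_{k+1},b_{k+1})=(1-\alpha)(a_k,b_k)+\alpha\big(\psi''(f),\ \psi'(f)-\psi''(f)f\big).$$
The linearization error $\chi(z,u)=\psi'(f)+\psi''(f)(u-f)-\psi'(u)$ is $\kappa$-Lipschitz in $u$. By (3), it satisfies $\chi(z,v_k^\top z)^2\le\kappa^2\rho(e)$. Since $\nabla Q_k(v_k)=0$,
$$v_{k+1}=v_k-\alpha H_{k+1}^{-1}\big(\nabla F(v_k)+o\big),\qquad o=\mathrm P[\chi(z,v_k^\top z)z].$$
This is a damped Newton step, and $\alpha H_{k+1}\preceq\nabla^2F\preceq H_{k+1}/\alpha$ everywhere. Thus $U_k=F(v_k)-F_\lambda$ satisfies
$$U_{k+1}\le U_k-\tfrac\alpha2\nabla F(v_k)^\top H_{k+1}^{-1}\nabla F(v_k)+\tfrac\alpha2o^\top H_{k+1}^{-1}o\le(1-\alpha^2)U_k+K\mathrm P[\rho(e)].$$

To control $\tau$, put $S_k=\mathrm P[(a_kw_\lambda^\top z+b_k-\psi'(w_\lambda^\top z))^2]$. Convexity of the square gives
$$S_{k+1}\le(1-\alpha)S_k+\alpha\mathrm P[\chi(z,w_\lambda^\top z)^2]\le(1-\alpha)S_k+KU_k+K\mathrm P[\rho(e)].$$
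We also have $\tau_k\le K(S_k+U_k+D)$ and $|v_k|^2\le2R^2+K(U_k+D)/\lambda$. Because $\lambda\ge\lambda_0$,
$$\Gamma_k\le K\big(\epsilon+(U_k+S_k+D)/t\big).$$
Let $\Psi_k=U_k+cS_k$ with $c$ small. By (9),
$$\mathrm E\Psi_{k+1}\le(1-\alpha^2/2+K/t)\,\mathrm E\Psi_k+K(\epsilon+D/t).$$
Here $\Psi_0\le K$, and $K/t\le\alpha^2/4$ for large $n$. After $t^2$ epochs we therefore hold a model with
$$\mathrm E[U+\Gamma]\le K(\epsilon+D/t).\tag{10}$$

We condition on this model and estimate $F(v)$. Compute a new pilot $f$, and make three further runs $\xi_j=v+\zeta_j+\delta_j$ of radius $\sigma$, for $j=1,2,3$. Put $e_j=\xi_j^\top z-f$, and let a bar denote clipping to $[-\sigma,\sigma]$. With $m$ more examples, form
$$Y(z)=\psi(f)+\psi'(f)\frac{e_1+e_2}2+\frac{\psi''(f)}2e_1e_2+\frac{\psi'''(f)}6\bar e_1\bar e_2\bar e_3,\qquad\widehat F=\frac1m\sum_iY(z_i)+\frac\lambda2\xi_1^\top\xi_2.$$
Let $Q_f$ be $F$ with $\psi$ replaced by its quadratic Taylor polynomial at $f(z)$. Treating $|e|\le\sigma$ and $|e|>\sigma$ separately, we find
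$$\big|Q_f(v)+\tfrac16\mathrm P[\psi'''(f)\bar e^3]-F(v)\big|\le K\mathrm P[\rho(e)].$$
Three errors remain to be bounded.

The first comes from the quadratic part. The $\mathrm P$-mean of the first three terms of $Y$, plus $\lambda\xi_1^\top\xi_2/2$, equals
$$Q_f(v)+\tfrac12\nabla Q_f(v)^\top(\zeta_1+\zeta_2+\delta_1+\delta_2)+\tfrac12(\zeta_1+\delta_1)^\top\nabla^2Q_f\,(\zeta_2+\delta_2).$$
The bound on $\chi$ gives $\|\nabla Q_f(v)\|_*^2\le K(U+\mathrm P[\rho(e)])$. Each $\zeta_j$ is paired with a vector independent of it, so (8) applies. The other terms are bounded by Cauchy–Schwarz and (7). The expected absolute deviation from $Q_f(v)$ is thus at most $K(U+\Gamma+m^{-1/2})$.

The second comes from the cubic part. Write $\bar e_j=\bar e+s_j+o_j$ with $s_j=\zeta_j^\top z$. Then $|o_j|\le X_j+2(|e|-\sigma/2)_+$, so $o_j^2\le K(X_j^2+\rho(e))$ and $\mathrm E\,\mathrm P[o_j^2]\le K\Gamma$. We have the identity
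$$\begin{aligned}\bar e_1\bar e_2\bar e_3-\bar e^3={}&s_1\bar e_2\bar e_3+s_2(\bar e+o_1)\bar e_3+s_3\bar e(\bar e+o_1+o_2)\\&+\bar e^2(o_1+o_2+o_3)+o_1o_2\bar e_3+\bar e(o_1+o_2)o_3.\end{aligned}$$
Multiply it by $\psi'''(f)$, which is at most $1/\sigma$ in absolute value. In the first line, the coefficient of $s_j$ is independent of run $j$ and bounded by $1+|o_1|+|o_2|$. By (8), the $\mathrm P$-mean of that line has expected absolute value at most $K\sqrt{(1+\Gamma)/m}$. Since $\bar e^4/\sigma^2\le\rho(e)$, the second line is bounded by $K(\rho(e)+\sum_jo_j^2)$. Together the two lines contribute at most $K(\Gamma+m^{-1/2})$.

The third is the sampling error of the last $m$ examples. We have
$$|Y|\le K(1+(v^\top z)^2)+K(\rho(e)+X_1^2+X_2^2).$$
Split $Y$ into two summands bounded by these two terms. The second summand contributes at most $K\Gamma$ in expectation. For the first we bound the variance, using $\mathrm P[(v^\top z)^4]\le8B^4+8\|v-w_*\|^4/\lambda$. It contributes at most $Km^{-1/2}+K(U+D)/\sqrt{\lambda m}$, and $\lambda m\ge t^4$. Adding the three errors and applying (10), we conclude that
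$$\mathrm E|\widehat F-F_\lambda|\le K(\epsilon+m^{-1/2}+D/t).\tag{11}$$

Finally we restore the constraint. By Lagrangian duality, $\Lambda(\lambda)=F_\lambda-\lambda R^2/2$ has maximum $\min_\Omega\ell_\psi$, attained at some $\lambda_*\ge0$. Since $F_\lambda\le\psi(0)$ and $R\ge1$, we have $\lambda_*\le\bar\lambda:=2(\psi(0)-\min\psi)\le K$. Consider the multiples of $\lambda_0$ in $[\lambda_0,\bar\lambda+\lambda_0]$, of which there are at most $Kn$.

One copy of $\widehat F$ uses at most $2t^3m$ examples. For each grid point we can therefore take the median $\widetilde F_\lambda$ of $t^2$ independent copies, sharing the data between grid points. By (11) and the inequalities of Markov and Hoeffding, with probability at least $1-Kne^{-t^2/8}\ge1-1/n$, every grid point satisfies
$$|\widetilde F_\lambda-F_\lambda|\le\epsilon'+D,\qquad\epsilon'=K(\epsilon+m^{-1/2}).$$
Our estimator, before clipping, is
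$$\widehat\ell=\max_\lambda\big(\widetilde F_\lambda-\lambda R^2/2\big).$$
Given $\psi$, it is computed in one pass and in polynomial time.

The term $D$ is large only when $\lambda$ is far from optimal, because $D\le\ell_\psi(w_*)-\Lambda(\lambda)$. This gives $\widehat\ell\le\ell_\psi(w_*)+\epsilon'$. As $F_\lambda$ is nondecreasing, a grid point $\lambda\in[\lambda_*,\lambda_*+\lambda_0]$ gives
$$\widehat\ell\ge2\Lambda(\lambda)-\ell_\psi(w_*)-\epsilon'\ge2\min_\Omega\ell_\psi-\ell_\psi(w_*)-t\epsilon-\epsilon'.$$
By (5), $|\widehat\ell-\ell_*|\le K(\bar\omega+t\epsilon+m^{-1/2})$, which proves (1).

We turn to the lower bound (2). Reflecting $\phi$ if necessary, assume $L_0=-\phi'(0)>0$. Choose $0<\beta\le\min\{1,B',(B-B')/2\}$ so that, on $[-\beta,\beta]$, the loss is $\mu$-strongly convex and $\phi'\le-L_0/2$. Define
$$G_\theta(u)=\tfrac{1+\theta}2\phi(u)+\tfrac{1-\theta}2\phi(-u)=G_0(u)-\theta J(u),\qquad J(u)=\tfrac12(\phi(-u)-\phi(u)).$$
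Then $L_0/2\le J'\le L_0+\gamma$ on $[-\beta,\beta]$.

We will repeatedly use an elementary fact. Suppose a convex function $g$ is $\mu'$-strongly convex within distance $r$ of $x$, and $|g'(x)|<\mu'r$. Then its minimizer is within $|g'(x)|/\mu'$ of $x$, and $\min g\ge g(x)-g'(x)^2/(2\mu')$. In particular, for $|\theta|\le\bar\theta:=\min\{1/2,\mu\beta/(4L_0)\}$, the minimizer $u_\theta$ of $G_\theta$ satisfies $|u_\theta|\le|\theta|L_0/\mu\le\beta/4$. Smoothness gives $|u_\theta|\ge|\theta|L_0/\gamma$.

Let $z=\pm1$ with probabilities $(1\pm\theta)/2$. Moving $\theta$ from $\bar\theta/2$ to $\bar\theta/2+c/\sqrt n$ lowers $\ell_*=\min G_\theta$ by at least $cJ(u_{\bar\theta/2})/\sqrt n$. The two sample laws have bounded Kullback–Leibler divergence, so
$$\mathcal E\ge c/\sqrt n.\tag{12}$$
Since $\omega_{B'}+h^4\le KR/\sqrt n$, we may assume from now on that $R$, and hence $n$, exceeds a large constant.

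For the other terms we need three facts about polynomials. Let $A_t(V,\Theta)$ be the error of best uniform approximation of a continuous function $V$ on a compact set $\Theta$ by polynomials of degree at most $t$.

**Theorem 4** (duality and the inequalities of Markov and Chebyshev; see DeVore and Lorentz, 1993, and Lepski et al., 1999). *There are probability measures $\nu_0,\nu_1$ on $\Theta$ with the same first $t$ moments and with $\int V\,d\nu_0-\int V\,d\nu_1=2A_t(V,\Theta)$. Moreover, every polynomial $\pi$ of degree at most $t$, where $t\ge2$, satisfies*
$$\max_{[-r,r]}|\pi'|\le\frac{t^2}r\max_{[-r,r]}|\pi|,\qquad|\pi(0)|\le\Big(\frac{t+1}{t-1}\Big)^t\max_{[t^{-2},1]}|\pi|\le9\max_{[t^{-2},1]}|\pi|.$$

Both of our constructions have the following form. Let $\Theta\subseteq[-r,r]$ with $r\le1$, and suppose $p=d/(nr^2)\le1$. For $\theta_1,\dots,\theta_d\in\Theta$, let $z$ have the law
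$$(1-p)\mathcal D_0+\frac pd\sum_{i=1}^d\Big(\frac{1+\theta_i}2\mathcal D_i^++\frac{1-\theta_i}2\mathcal D_i^-\Big).\tag{13}$$
Draw the $\theta_i$ independently, either all from $\nu_0$ or all from $\nu_1$.

The two resulting sample laws are close, even if the component of each example is revealed. Condition on the number $n_i$ of examples in block $i$. Relative to fair signs, the likelihood ratios of its signs under $\theta$ and $\theta'$ have inner product $(1+\theta\theta')^{n_i}$. Since the moments match, the total variation distance for this block is at most $\big(\sum_{j>t}\binom{n_i}jr^{2j}\big)^{1/2}$. Also $\mathrm E\binom{n_i}j\le r^{-2j}/j!$. The overall distance is therefore at most $d/\sqrt{t!}\le n/\sqrt{t!}\le1/4$.

Suppose that all the laws (13) belong to $\mathcal P_B$. Suppose also that, for some number $C$, each of the following holds with probability at least $7/8$:
$$\ell_*\ge C+p\!\int\! V\,d\nu_0-\frac K{\sqrt n}\ \text{ under }\nu_0,\qquad\ell_*\le C+p\!\int\! V\,d\nu_1+\frac K{\sqrt n}\ \text{ under }\nu_1.\tag{14}$$
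Thresholding an estimator at the midpoint gives a test, so $4\mathcal E\ge pA_t(V,\Theta)-K/\sqrt n$. By (12),
$$pA_t(V,\Theta)\le K\mathcal E.\tag{15}$$

The first construction gives the term $R^2/n$. Take $r=1$, $d=\lfloor R^2/t^4\rfloor$, and let $\mathcal D_0$ be the point mass at zero. With $\mathbf e_i$ denoting the standard basis, let $\mathcal D_i^+$ give $\pm\mathbf e_i$ and let $\mathcal D_i^-$ give $\pm t^{-2}\mathbf e_i$. In both cases the signs have probabilities $(1\pm\bar\theta)/2$. Let $q=(1+\theta)/2$ range over $\{0\}\cup[t^{-2},1]$, and put
$$G=G_{\bar\theta},\qquad V(\theta)=\min_u\big[qG(u)+(1-q)G(u/t^2)\big].$$
The minimizer is $t^2u_{\bar\theta}$ when $q=0$, and is at most $2\bar\theta L_0/\mu\le\beta/2$ in absolute value otherwise. The unconstrained minimizer of $\ell$ thus has norm at most $R$ and margins at most $\beta$. Consequently $\ell_*=(1-p)\phi(0)+\frac pd\sum_iV(\theta_i)$. Its variance is at most $Kp^2/d\le K/n$, which gives (14).

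The function $V-q\min G-(1-q)G(0)$ is at most $K/t^2$ in absolute value for $q\ge t^{-2}$, and is a negative constant at $q=0$. Theorem 4 gives $c-A_t\le9(A_t+K/t^2)$, so $A_t\ge c$. Using (15), or (12) if $d=0$, we obtain
$$h^4=R^2/n\le Kt^4\mathcal E.\tag{16}$$

The second construction probes $\phi$ where it is roughest. Put $r_0=K_0h$ with $K_0=1+12\gamma(L_0+\gamma)/L_0^2$. We may assume $r_0\le\bar\theta$ and $2h\le\beta$, since otherwise $h\ge c$ and (16) suffices. Write $\omega=\omega_{B'}$, and choose $u_0,s$ attaining the maximum that defines it.

For $r\in[r_0,\bar\theta]$, take $\Theta=[-r,r]$ and $d=\lfloor c_1R^2/r^2\rfloor$, where $c_1$ is a small constant. Then $c_1(h/r)^4/2\le p\le c_1$. We add one coordinate $\mathbf e_0$, and let $\mathcal D_i^\pm$ give probability $1/3$ to each of
$$\frac{u_0\mathbf e_0+\mathbf e_i}{B+1},\qquad\frac{u_0\mathbf e_0-\mathbf e_i}{B+1},\qquad\frac{\pm\mathbf e_i}{B+1}.$$
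Let $\mathcal D_0$ give $\pm\beta\mathbf e_0/(2B+2)$ with probabilities $(1\pm\vartheta)/2$. Write $w=(B+1)(x,u_1,\dots,u_d)$. Minimizing $\ell$ over the $u_i$ leaves
$$\mathcal L(x)=(1-p)G_\vartheta(\beta x/2)+\frac pd\sum_iV(\theta_i,x),$$
$$V(\theta,x)=\min_u\tfrac13\big[\phi(u_0x+u)+\phi(u_0x-u)+G_\theta(u)\big].$$
The first two terms in the bracket have an even sum in $u$. Hence, for every $x$, the inner minimizer is unique and satisfies $|u|\le|\theta|L_0/\mu\le\beta/4$. It follows that $V(\theta,\cdot)$ is convex and differentiable, with $|\partial_xV(\theta,1)|\le K$. Write $V(\theta)=V(\theta,1)$, and note that $|V(\theta)-V(0)|\le K|\theta|$.

We choose $\vartheta$ to hold $x$ near $1$. As $\vartheta$ ranges over $[-1,1]$, the derivative $G_\vartheta'(\beta/2)$ covers $[-L_0/2,L_0/2]$. For small $c_1$ we can therefore arrange that $\mathcal L'(1)$ has mean zero under $\nu_0$. We use the same $\vartheta$ under $\nu_1$.

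Now $|\mathcal L'(1)|\le Kp$ for all parameter values, and $\mathcal L$ is $c$-strongly convex on $[0,2]$. Its minimizer is thus within $Kp\le\beta/B$ of $1$. The unconstrained minimizer of $\ell$ then has margins at most $B'+2\beta\le B$, and squared norm at most $(B+1)^2(4+Kc_1R^2)\le R^2$. So the laws belong to $\mathcal P_B$, and
$$\mathcal L(1)-K\mathcal L'(1)^2\le\ell_*\le\mathcal L(1).$$
Under either prior, $\mathcal L(1)$ has variance at most $Kp^2r^2/d\le K/n$. Under $\nu_0$, we also have $\mathrm E\mathcal L'(1)^2\le Kp^2/d\le K/(nh^2)\le K/\sqrt n$. This verifies (14), and (15) gives
$$A_t(V,[-r,r])\le K(r/h)^4\mathcal E\qquad(r_0\le r\le\bar\theta).\tag{17}$$

It remains to show that (17) forces $\omega$ to be small. We first lower the degree, as in the proof of Marchaud's inequality. For each of the at most $Kt$ radii $r_j=2^jr_0\le\bar\theta$, let $\pi_j$ be the best approximation to $V$ on $[-r_j,r_j]$. Four applications of Markov's inequality give $|\pi_j^{(4)}-\pi_{j+1}^{(4)}|\le Kt^8\mathcal E/h^4$ on $[-r_j,r_j]$. They also bound the fourth derivative of the last polynomial by $Kt^8$. Summing gives $|\pi_0^{(4)}|\le K(t^9\mathcal E/h^4+t^8)$ on $[-r_0,r_0]$.

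Replace $\pi_0$ by its cubic Taylor polynomial. Since $V$ is even, we may discard the odd part. By (16), there are numbers $a_0,a_2$ such that
$$|V(\theta)-a_0+a_2\theta^2|\le\Xi:=Kt^{12}\mathcal E\qquad(|\theta|\le r_0).\tag{18}$$
One gradient step from $u=0$ shows that $V(0)-V(r_0)\ge r_0^2L_0^2/(18\gamma)$. Thus either $\Xi\ge ch^2\ge c\,\omega$, in which case we are done, or $a_2\ge L_0^2/(36\gamma)$. Assume the latter.

We recover $\phi$ from $V$ by duality. Put $W(u)=\frac13[\phi(u_0+u)+\phi(u_0-u)+G_0(u)]$, so that $V(\theta)=\min_u[W(u)-\theta J(u)/3]$. Each $|u|\le2h$ is the minimizer for $\theta=3W'(u)/J'(u)$, and this $\theta$ satisfies $|\theta|\le12\gamma h/L_0\le r_0$. Hence
$$W(u)=\max_{|\theta|\le r_0}\big[V(\theta)+\theta J(u)/3\big].$$
Substitute the quadratic from (18). Its maximizer $J(u)/(6a_2)$ lies in $[-r_0,r_0]$ by the choice of $K_0$, so
$$\big|W(u)-a_0-J(u)^2/(36a_2)\big|\le\Xi\qquad(|u|\le2h).$$
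Take fourth differences at $0$ with step $s$. Since $3\Delta_s^4W(0)=2\Delta_s^4\phi(u_0)+\Delta_s^4\phi(0)$ has absolute value at least $\omega$, we get
$$\omega/3\le16\Xi+K|J(2s)^2-4J(s)^2|\le16\Xi+Kh\,|J(2s)-2J(s)|.$$

To bound the last factor, apply (3) on $[-B',B']$ to the strongly convex loss $\phi(u)+u^2$, which has the same fourth differences and the same $J$. With $\bar\omega=\omega+h^4\le Kh^2$, Taylor's formula for $\psi$ gives
$$|J(2s)-2J(s)|\le K\bar\omega+Kh^3\sqrt M\le Kh\sqrt{\bar\omega}.$$
Therefore $\omega\le48\Xi+Kh^2\sqrt{\omega+h^4}$, which implies $\omega\le K(\Xi+h^4)\le Kt^{12}\mathcal E$. Together with (12) and (16), this proves (2) and completes the proof of Theorem 1.

We close with the two comparisons made after the theorem. The first is a standard argument (compare Shamir, 2015), under the assumptions of (2). Let $r=ch$, $d=\lceil3nr^2\rceil$ and $\theta_i=\pm r$, and let $z=\pm\mathbf e_i$ with probability $(1\pm\theta_i)/(2d)$. The minimizer $(u_{\theta_i})_i$ has squared norm at most $Kdr^2\le R^2$, so these laws belong to $\mathcal P_B$. A coordinate with the wrong sign costs at least $cr^2/d$. Flipping one $\theta_i$ changes the sample law by Kullback–Leibler divergence at most $1$. By Assouad's lemma, every learner has expected excess loss at least $cR/\sqrt n$ on one of these laws.

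For the second, take $\phi(u)=(1-u)^2$ and $R\ge4$. Let $z=-1$ with probability $q$, and $z=2/R$ otherwise. For $q\in[R^{-2},2R^{-2}]$, the unconstrained minimizer lies in $\Omega$, and $\ell_*=1-\mathrm P[z]^2/\mathrm P[z^2]$ has derivative at least $cR^2$ in $q$. The values $q=R^{-2}$ and $q=R^{-2}+c/(R\sqrt n)$ give sample laws with bounded divergence. Without a condition on the margins of $w_*$, every estimator therefore has worst-case error at least $cR/\sqrt n$, already in one dimension.
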